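# A Short Convergence Proof for Over-the-Air Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Over-the-air clustered federated learning (FL) trains one model per group of users through a shared wireless channel. Sami and Güler introduced the AirCluster scheme for this task, and their main theorem states that the expected loss of every model decreases geometrically to an explicit optimality gap. We give a short, self-contained proof of this theorem. The errors from sampling, misclustering, channel noise, and empty clusters are bounded together by one fraction whose denominator is the cluster size, and this fraction is averaged by a one-line integral. No exponential tail bound or conditioning on large clusters is needed. The argument removes the failure probability, reduces the optimality gap, and avoids an incorrect noise estimate in the original proof.**

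***Index Terms*— Over-the-air computation, clustered federated learning, convergence analysis.**

## I. Introduction

In clustered federated learning (FL), a server maintains several models, and each user repeatedly helps to train the one that best fits its data [2], [3]. The AirCluster scheme of Sami and Güler [1] carries out this procedure over a MIMO channel. Users compress their gradients with a Gaussian sketch and transmit simultaneously, and the server receives a noisy sum for each cluster.

The main result of [1], its Theorem 2, bounds the expected excess loss of each model. The difficulty is that the server divides by the size of a random cluster, which may be small and may contain users from other distributions. The proof in [1] conditions on every cluster being large in every round. It then bounds the errors from sketching, channel noise, and clustering separately, and twice splits the aggregate among the $K$ true distributions. This takes eight lemmas, four of them quoted from other papers, and equations (44)–(107).

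In this work we average over the cluster size directly. Three observations make the calculation short. First, the whole second moment of the sketched gradient fits into the square that is completed in the descent inequality, so sketching leaves no error term. Second, all remaining errors are bounded by one fraction, whose numerator is affine in the number of wrongly admitted users and whose denominator is the cluster size. Third, this denominator is at least the number of correctly admitted users, which is independent of the numerator. The contributions are as follows:

1) We prove [1, Theorem 2] from three elementary lemmas, each proved in a few lines, and one calculation for a single round.
2) The same proof gives a stronger statement. It has no failure probability, allows a wider range of learning rates, needs no lower bound on the cluster sizes, and has a smaller optimality gap.
3) We show that the noise estimate in [1, Lemma 7] fails as stated, and that the theorem is nevertheless correct.

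## II. Related Work

*Clustered FL:* Loss-based cluster selection was proposed in [2] and [3]. The assumptions used here descend from Ghosh *et al.* [2], who analyze an update normalized by the total number of users, so that no random denominator appears. Our Lemma 1 is their misclustering bound, which we reprove. Reference [4] controls the denominator by changing the algorithm, moving users from large clusters to small ones.

*Over-the-Air FL and Sketching:* The closest work is [1], which contains the only earlier proof of its theorem that we know of. Reference [5] studies cluster-aware transmission with energy harvesting, and its Theorem 1 concerns a single global model. The sketch moments in our Lemma 2 are standard. Related estimates appear in [6], and the same factor $(d+1)/b$ limits the learning rate in [7].

*Biased Gradients and Random Participation:* Completing the square to absorb multiplicative noise is a standard device for biased stochastic gradients [8, Lemma 2]. The final recursion is the usual Polyak–Łojasiewicz argument [9], also used in [1]. The integral in our Lemma 3 is due to Chao and Strawderman [10], and reciprocals of a random number of participants are also averaged in FL with packet losses [11]. What is new here is the reduction of AirCluster to the single fraction (15) and its factorization in (16).

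*Organization:* Sections III and IV recall the learning problem and the update rule. Section V states the results, Section VI concludes, and the Appendix contains the proof.

*Notation:* Vectors and matrices are in boldface. We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbb{1}\{\cdot\}$ is an indicator.

## III. Problem Formulation

We use the setting of [1, Section V], with one local step per round. There are $N$ users, partitioned into $K\ge2$ nonempty true clusters $\mathcal C_k^*$ of sizes $p_kN$, and $p:=\min_kp_k$. Users in $\mathcal C_k^*$ hold independent samples from a distribution $\mathcal P_k$. The loss of cluster $k$ is

$$F_k(\mathbf w):=\mathbb E_{\xi\sim\mathcal P_k}[f(\mathbf w,\xi)],\qquad \mathbf w\in\mathbb R^d.$$

We denote its minimizer by $\mathbf w_k^*$ and the excess loss by $\delta_k(\mathbf w):=F_k(\mathbf w)-F_k(\mathbf w_k^*)$. The minimizers are separated by $\Delta:=\min_{j\ne k}\|\mathbf w_j^*-\mathbf w_k^*\|>0$.

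In round $t\in\{0,\dots,T-1\}$, the server broadcasts the models $\mathbf w_1(t),\dots,\mathbf w_K(t)$. Each user $i$ takes two fresh batches of $D'$ samples. On the first, it selects the model with the smallest average loss, breaking ties by a fixed rule. On the second, it computes the average gradient $\mathbf g_i(t)$ of $f$ at the selected model. The set of users that select model $k$ is $\mathcal C_k(t)$.

*Main Problem:* Bound the expectation of $\delta_k(\mathbf w_k(T))$ when the gradients in each $\mathcal C_k(t)$ are averaged over the air.

## IV. AirCluster: The Over-the-Air Update

*Network Model:* The server has $K$ blocks of $b\le d$ antennas, and the $Kb\times b$ matrix $\mathbf A_k$ embeds a vector into block $k$. User $i$ has power budget $P_{T,i}\ge P_{min}>0$ and a fading channel $\mathbf H_i(t)$ with right pseudoinverse $\mathbf H_i^\dagger(t)$. The noise $\mathbf n_k(t)\in\mathbb R^b$ on block $k$ has mean zero and $\mathbb E\|\mathbf n_k(t)\|^2\le b\sigma_n^2$. For complex noise the server keeps the real part, which has the same two properties.

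*Precoder:* The sketch $\mathbf R(t)\in\mathbb R^{b\times d}$ has i.i.d. $\mathcal N(0,1/b)$ entries. With learning rate $\eta$, user $i\in\mathcal C_k(t)$ transmits $\sqrt{P_k(t)}\,\mathbf H_i^\dagger(t)\mathbf A_k\mathbf R(t)\,\eta\mathbf g_i(t)$. The power scaling [1, (17)] is given by $1/P_k(t)=\eta^2\beta_k(t)$, where

$$\beta_k(t):=\max_{i\in\mathcal C_k(t)}\frac{\|\mathbf H_i^\dagger(t)\mathbf A_k\|_F^2\,\|\mathbf g_i(t)\|^2}{P_{T,i}}.\tag{1}$$

*Decoder:* The server rescales block $k$ and multiplies it by $\mathbf R(t)^\top$. The resulting update [1, (14), (30)] is

$$\mathbf w_k(t+1)=\mathbf w_k(t)-\frac{\eta\,\mathbf R(t)^\top}{\max\{1,|\mathcal C_k(t)|\}}\Big(\mathbf R(t)\sum_{i\in\mathcal C_k(t)}\mathbf g_i(t)+\sqrt{\beta_k(t)}\,\mathbf n_k(t)\Big).\tag{2}$$

An empty sum or maximum is zero, so a model that nobody selects is unchanged. The data, channels, sketch, and noise of a round are independent of one another, of earlier rounds, and of the initial models. This is the convention under which expectations are taken in [1, Appendix B].

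## V. Performance Analysis

The following assumptions, for all $k\in[K]$, are taken from [1].

*Assumption 1 (Smoothness and Convexity): There are $\lambda,L>0$ such that, for all $\mathbf w,\mathbf w'$,*

$$\tfrac\lambda2\|\mathbf w'-\mathbf w\|^2\le F_k(\mathbf w')-F_k(\mathbf w)-\langle\nabla F_k(\mathbf w),\mathbf w'-\mathbf w\rangle\le\tfrac L2\|\mathbf w'-\mathbf w\|^2.$$

*Assumption 2 (Loss Variance): For every $\mathbf w$ and $\xi\sim\mathcal P_k$, the variance of $f(\mathbf w,\xi)$ is at most $\mu^2$.*

*Assumption 3 (Gradient Variance): For every $\mathbf w$ and $\xi\sim\mathcal P_k$, the gradient $\nabla f(\mathbf w,\xi)$ has mean $\nabla F_k(\mathbf w)$, and $\mathbb E\|\nabla f(\mathbf w,\xi)-\nabla F_k(\mathbf w)\|^2\le v^2$.*

*Assumption 4 (Scaling): We have $\|\mathbf w_k^*\|\le1$ and $\mathbb E\|\mathbf H_i^\dagger(t)\mathbf A_k\|_F^2\le H_{max}$ for all $i,t$. For a fixed $\alpha\in(0,\frac12)$,*

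$$q:=\frac{4\mu^2}{\alpha^2\lambda^2\Delta^4D'}\le\frac1{2K}.\tag{3}$$

Condition (3) is the requirement $D'\gtrsim K\mu^2/(\alpha^2\lambda^2\Delta^4)$ of [1] with the explicit constant $8$. Assumption 4 of [1] has two further clauses. One is $p\gtrsim\log(ND')/N$, which we do not need. The other is that the iterates satisfy

$$\|\mathbf w_j(t)-\mathbf w_j^*\|\le r:=\Big(\frac12-\alpha\Big)\sqrt{\frac\lambda L}\,\Delta\qquad\text{for all }j\in[K].\tag{4}$$

Let $\tau$ be the first $t\le T$ at which (4) fails, with $\tau=\infty$ if there is none. Under the assumptions of [1], we have $\tau\ge T$ and the indicator below equals one.

*Theorem 1 (Convergence): Suppose that Assumptions 1–4 hold and*

$$0<\eta\le\min\Big\{\frac{b}{L(b+d+1)},\ \frac{P_{min}}{LH_{max}d\sigma_n^2}\Big\}.\tag{5}$$

*Then, for every $k\in[K]$,*

$$\mathbb E\big[\delta_k(\mathbf w_k(T))\,\mathbb 1\{\tau\ge T\}\big]\le\Big(1-\frac{\lambda\eta}2\Big)^T\mathbb E\big[\delta_k(\mathbf w_k(0))\big]+\frac{\Gamma_k}\lambda,\tag{6}$$

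*where*

$$\Gamma_k:=\frac{8v^2}{p_kND'}+\frac{100L^2q}{p_k}+L^2\Big(\frac4{p_kN}-\frac12\Big)_+.\tag{7}$$

*Proof:* See the Appendix. □

*Corollary 1 (Theorem 2 of [1]): Suppose that Assumptions 1–4 hold, that the iterates satisfy (4), and that*

$$\eta=\min\Big\{\frac{b}{6Ld(K+2)},\ \frac{P_{min}}{LH_{max}d\sigma_n^2}\Big\}.$$

*Then, for every $k\in[K]$,*

$$\begin{aligned}\mathbb E\big[\delta_k(\mathbf w_k(T))\big]\le{}&\Big(1-\frac{\lambda\eta}2\Big)^T\mathbb E\big[\delta_k(\mathbf w_k(0))\big]+\frac{K+1}\lambda\Big(\frac{4v^2}{pND'}+\frac{16qv^2}{p^2ND'}+\frac{320L^2q}{p^2}\Big)\\&+\frac1{2\lambda}\Big(\frac{4v^2}{pND'}+\frac{144L^2q}{p^2}+\frac{16qv^2}{p^2ND'}\Big)+\frac{16}{\lambda p^2N^2}\Big(9L^2+\frac{v^2}{D'}\Big).\end{aligned}\tag{8}$$

*Proof:* This learning rate satisfies (5), because $b+d+1\le3d$. Since $(x-\frac12)_+\le x^2/2$,

$$\Gamma_k\le\frac{8v^2}{pND'}+\frac{100L^2q}{p}+\frac{8L^2}{p^2N^2}\le(K+1)\Big(\frac{4v^2}{pND'}+\frac{320L^2q}{p^2}\Big)+\frac{144L^2}{p^2N^2}.$$

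Hence (6) implies (8). □

*Remark 1 (Strength): Inequality (8) is [1, (34)] with $c_1=4$. There it is asserted with probability at least $1-2TKe^{-cpN}$, because the proof discards the outcomes with a small cluster. Here those outcomes are included in the expectation, so no exceptional event is needed. Moreover, (7) has no factor $K$, and its misclustering term has $1/p_k$ in place of $1/p^2$. Its last term is zero once $p_kN\ge8$. In that case the gap tends to zero as $D'\to\infty$ with $N$ fixed, whereas the gap in (8) does not.*

*Remark 2 (Channel Noise): Lemma 7 of [1] amounts to the claim $\mathbb E[\beta_k(t)]\le H_{max}(9L^2+v^2/D')/P_{min}$. Its proof treats the maximizing user in (1) as fixed, and the claim is false in general. Take deterministic losses, equal power budgets, and models satisfying (4) with $\mathbf w_k(t)\ne\mathbf w_k^*$. Every user then selects correctly, and $\beta_k(t)$ is a fixed positive multiple of $\max_{i\in\mathcal C_k^*}\|\mathbf H_i^\dagger(t)\mathbf A_k\|_F^2$. Under Rayleigh fading these variables are i.i.d. and unbounded, so their expected maximum tends to infinity with $|\mathcal C_k^*|$. Our proof bounds the maximum by a sum and absorbs the resulting multiple of $\|\nabla F_k\|^2$ into the descent term.*

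*Remark 3 (Confinement): Gaussian perturbations are unbounded, so assuming (4) in every round is an idealization. Theorem 1 does not assume it, and its proof also bounds the probability that it fails. Summing (17) up to the exit time gives $\mathbb E[\delta_k(\mathbf w_k(\min\{\tau,T\}))]\le\mathbb E[\delta_k(\mathbf w_k(0))]+T\eta\Gamma_k/2$. At time $\tau$, some excess loss exceeds $\lambda r^2/2$. Markov's inequality therefore gives*

$$\mathbb P(\tau\le T)\le\frac1{\lambda r^2}\sum_{k\in[K]}\Big(2\,\mathbb E[\delta_k(\mathbf w_k(0))]+T\eta\Gamma_k\Big).$$

## VI. Conclusion and Future Directions

The convergence theorem of Sami and Güler follows from one descent inequality once the reciprocal of the cluster size is averaged directly. Under (5), compression and channel quality restrict the learning rate, while the optimality gap depends only on the learning problem. We have not treated several local steps per round, reuse of samples, or channels correlated across rounds. Each of these breaks an unbiasedness or independence property used in the proof.

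## Appendix: Proof of Theorem 1

Assumption 1 gives, for all $j$ and $\mathbf w$,

$$\tfrac\lambda2\|\mathbf w-\mathbf w_j^*\|^2\le\delta_j(\mathbf w)\le\tfrac L2\|\mathbf w-\mathbf w_j^*\|^2,\qquad 2\lambda\delta_j(\mathbf w)\le\|\nabla F_j(\mathbf w)\|^2\le2L\delta_j(\mathbf w).\tag{9}$$

The first pair follows by expanding at $\mathbf w_j^*$, and the second by minimizing the two quadratic bounds on $F_j(\mathbf w')$ over $\mathbf w'$. In particular, $\lambda\le L$ and $\|\nabla F_j(\mathbf w)\|\le L\|\mathbf w-\mathbf w_j^*\|$. We begin with three known facts and their proofs.

*Lemma 1 (Misclustering, after [2]): For fixed models $\mathbf w_1,\dots,\mathbf w_K$ satisfying (4), a user in $\mathcal C_j^*$ selects a given model $k\ne j$ with probability at most $q$.*

*Proof:* We have $\|\mathbf w_k-\mathbf w_j^*\|\ge\Delta-r\ge(\frac12+\alpha)\Delta$. By (9),

$$F_j(\mathbf w_k)-F_j(\mathbf w_j)\ge\tfrac\lambda2\big(\tfrac12+\alpha\big)^2\Delta^2-\tfrac L2r^2=\alpha\lambda\Delta^2.$$

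The batch average of $f(\mathbf w_k,\xi)-f(\mathbf w_j,\xi)$ thus has mean at least $\alpha\lambda\Delta^2$ and variance at most $4\mu^2/D'$. The user selects $k$ only if this average is nonpositive, and Chebyshev's inequality gives the claim. □

*Lemma 2 (Sketch Moments): The sketch satisfies $\mathbb E[\mathbf R^\top\mathbf R]=\mathbf I$, $\mathbb E[\mathbf R\mathbf R^\top]=\frac db\mathbf I$, and $\mathbb E\|\mathbf R^\top\mathbf R\mathbf x\|^2=\frac{b+d+1}b\|\mathbf x\|^2$ for all $\mathbf x\in\mathbb R^d$.*

*Proof:* The first two identities hold entry by entry. For the third, rotation invariance and scaling let us take $\mathbf x$ to be the first basis vector. If $\mathbf r_1,\dots,\mathbf r_d$ are the columns of $\mathbf R$, the expectation is $\mathbb E\|\mathbf r_1\|^4+\sum_{l\ge2}\mathbb E\langle\mathbf r_l,\mathbf r_1\rangle^2=1+\frac2b+\frac{d-1}b$. □

*Lemma 3 (Inverse Moment, after [10]): If $X$ counts the successes in $m\ge1$ independent trials, each with success probability at least $\frac12$, then $\mathbb E[1/(1+X)]\le2/m$.*

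*Proof:*

$$\mathbb E\frac1{1+X}=\int_0^1\mathbb E[z^X]\,dz\le\int_0^1\Big(\frac{1+z}2\Big)^mdz\le\frac2m.\qquad\square$$

We now prove the theorem. Fix $k$ and $t<T$, and condition on a history before round $t$ for which $\tau>t$. The current models are then fixed and satisfy (4). Dropping the index $t$, write $\mathbf w=\mathbf w_k(t)$, $\mathcal C=\mathcal C_k(t)$, and

$$\mathbf h:=\nabla F_k(\mathbf w),\qquad S:=\max\{1,|\mathcal C|\},\qquad\mathbf g:=\frac1S\sum_{i\in\mathcal C}\mathbf g_i.$$

The minimizers lie in the unit ball and $r\le\Delta/2\le1$, so $\|\mathbf w-\mathbf w_k^*\|\le1$ and $\|\mathbf w-\mathbf w_j^*\|\le3$. Hence

$$\|\mathbf h\|\le L,\qquad\|\nabla F_j(\mathbf w)\|\le3L\quad\text{for all }j.\tag{10}$$

The update (2) reads

$$\mathbf w_k(t+1)=\mathbf w-\eta\mathbf u,\qquad\mathbf u:=\mathbf R^\top\mathbf R\mathbf g+\frac{\sqrt{\beta_k}}S\mathbf R^\top\mathbf n_k.\tag{11}$$

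We average over the randomness of the round in three steps, and then iterate.

*Step 1: Sketch, Channels, and Noise.* Let $\mathbb E'$ denote expectation with all data batches fixed. Bounding the maximum in (1) by a sum gives $\mathbb E'\beta_k\le\frac{H_{max}}{P_{min}}\sum_{i\in\mathcal C}\|\mathbf g_i\|^2$. The noise is independent and centered, so Lemma 2 gives $\mathbb E'\mathbf u=\mathbf g$ and

$$L\eta\,\mathbb E'\|\mathbf u\|^2\le L\eta\Big(\frac{b+d+1}b\|\mathbf g\|^2+\frac{d\sigma_n^2}{S^2}\mathbb E'\beta_k\Big)\le\|\mathbf g\|^2+\frac1{S^2}\sum_{i\in\mathcal C}\|\mathbf g_i\|^2,\tag{12}$$

where the last inequality uses (5). By smoothness, (12), and the identity $\|\mathbf g\|^2-2\langle\mathbf h,\mathbf g\rangle=\|\mathbf g-\mathbf h\|^2-\|\mathbf h\|^2$,

$$\mathbb E'\delta_k(\mathbf w-\eta\mathbf u)-\delta_k(\mathbf w)\le-\eta\langle\mathbf h,\mathbf g\rangle+\frac{L\eta^2}2\mathbb E'\|\mathbf u\|^2\le\frac\eta2\big(Y-\|\mathbf h\|^2\big),\tag{13}$$

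where

$$Y:=\|\mathbf g-\mathbf h\|^2+\frac1{S^2}\sum_{i\in\mathcal C}\|\mathbf g_i\|^2.\tag{14}$$

*Step 2: Gradient Batches.* Let $M:=|\mathcal C\setminus\mathcal C_k^*|$ be the number of wrongly admitted users. Selection and differentiation use separate batches. Hence, given $\mathcal C$, the gradients $\mathbf g_i$ with $i\in\mathcal C$ are independent, each with variance at most $v^2/D'$. All but $M$ of them have mean $\mathbf h$. By (10), the other means have norm at most $3L$ and lie within $4L$ of $\mathbf h$. For nonempty $\mathcal C$, splitting each second moment in (14) into a squared mean and a variance gives

$$\mathbb E[Y\mid\mathcal C]\le\Big(\frac{4LM}S\Big)^2+\frac{v^2}{D'S}+\frac{S\|\mathbf h\|^2+9L^2M+Sv^2/D'}{S^2}.$$

Since $M\le S$ and $S\ge1$, we obtain

$$\mathbb E[Y\mid\mathcal C]\le\frac{\|\mathbf h\|^2+2v^2/D'+25L^2M}{S}.\tag{15}$$

This also holds for empty $\mathcal C$, where $Y=\|\mathbf h\|^2$ and $S=1$.

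*Step 3: Cluster Selection.* Let $X:=|\mathcal C\cap\mathcal C_k^*|$, so that $S\ge\max\{1,X\}\ge(1+X)/2$. Users select independently, and $X$ and $M$ depend on disjoint sets of users, so $X$ and $M$ are independent. By Lemma 1 and (3), $\mathbb EM\le qN$, and each of the $p_kN$ users in $\mathcal C_k^*$ selects $k$ with probability at least $1-Kq\ge\frac12$. Thus (15) and Lemma 3 give

$$\mathbb EY\le\frac4{p_kN}\Big(\|\mathbf h\|^2+\frac{2v^2}{D'}+25L^2qN\Big)\le\frac12\|\mathbf h\|^2+\Gamma_k,\tag{16}$$

where the last inequality uses $\|\mathbf h\|\le L$ and the definition (7).

*Step 4: Iteration.* Insert (16) into (13), and use $\|\mathbf h\|^2\ge2\lambda\delta_k(\mathbf w)$ from (9). On $\{\tau>t\}$,

$$\mathbb E\big[\delta_k(\mathbf w_k(t+1))\mid\text{history before round }t\big]\le\Big(1-\frac{\lambda\eta}2\Big)\delta_k(\mathbf w_k(t))+\frac{\eta\Gamma_k}2.\tag{17}$$

Let $a_t:=\mathbb E[\delta_k(\mathbf w_k(t))\mathbb 1\{\tau\ge t\}]$. Multiply (17) by $\mathbb 1\{\tau>t\}$, which is determined by the history, and take expectations. Since $\delta_k\ge0$ and $0<\lambda\eta\le1$,

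$$a_{t+1}\le\Big(1-\frac{\lambda\eta}2\Big)a_t+\frac{\eta\Gamma_k}2.$$

Summing the geometric series gives $a_T\le(1-\lambda\eta/2)^Ta_0+\Gamma_k/\lambda$, which is (6). □

## References

[1] H. U. Sami and B. Güler, "Over-the-air clustered federated learning," *IEEE Trans. Wireless Commun.*, 2024, doi: 10.1109/TWC.2023.3345730.

[2] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," *IEEE Trans. Inf. Theory*, vol. 68, no. 12, pp. 8076–8091, 2022.

[3] Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh, "Three approaches for personalization with applications to federated learning," 2020, *arXiv:2002.10619*.

[4] X. Yang, S. Hu, S. Kim, and T. Li, "Differentially private federated clustering with random rebalancing," 2025, *arXiv:2508.06183*.

[5] F. Bagci, B. Tegin, M. Kazemi, and T. M. Duman, "Cluster-aware over-the-air federated learning with energy-harvesting devices: From global training to model personalization," 2026, *arXiv:2608.01426*.

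[6] Z. Song, Z. Yu, and L. Zhang, "Iterative sketching and its application to federated learning," OpenReview, 2022.

[7] J. Jang, H. Lyu, and H. J. Yang, "AirGC-CD: Gaussian-circulant precoding for exactly debiasable PAPR reduction in over-the-air federated learning," 2026, *arXiv:2609.23084*.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," 2020, *arXiv:2008.00051*.

[9] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," 2016, *arXiv:1608.04636*.

[10] M. T. Chao and W. E. Strawderman, "Negative moments of positive random variables," *J. Amer. Statist. Assoc.*, vol. 67, pp. 429–431, 1972.

[11] S. Wan *et al.*, "Convergence analysis and system design for federated learning over wireless networks," 2021, *arXiv:2105.00872*.
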